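\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\mathcal{P}}
\newtheorem{proposition}{Proposition}[section]

\title{A Short Convergence Proof for the Proximal Distance Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal distance algorithm minimizes the penalized loss
$f(x)+\frac{\rho}{2}\dist(Dx,S)^2$, where the closed set $S$ need not be convex.
The main theorem of Landeros, Padilla, Zhou, and Lange asserts that for fixed
$\rho$ and semialgebraic or subanalytic data, the iterates converge to a
stationary point. Earlier proofs rest on the nonsmooth {\L}ojasiewicz
inequality. We give a proof that neither cites nor derives such an inequality.
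On each level set of the objective we select a point minimizing an upper Moreau
envelope. A chain of three inequalities bounds each step of the algorithm by a
constant times the distance between the points selected on the same two levels.
The coordinates of the selected point are piecewise monotone in the level, so
the steps are summable. The argument also covers the underlying theorem on
general majorization-minimization algorithms. For semialgebraic data, the only
result needed beyond elementary analysis is the Tarski--Seidenberg theorem.
\end{abstract}

\section{Introduction}

Consider minimizing a loss $f(x)$ on $\R^p$ subject to $Dx\in S$, where $D$ is a
matrix and $S$ is nonempty and closed. Several constraints $D_ix\in S_i$ take
this form once the $D_i$ are stacked and $S=\prod_i S_i$. The proximal distance
method \citep{keys,landeros} works with the objective and surrogate
\[
h_\rho(x)=f(x)+\frac{\rho}{2}\dist(Dx,S)^2,
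\qquad
g_\rho(x\mid x_n)=f(x)+\frac{\rho}{2}\|Dx-z_n\|^2 .
\]
Here $z_n$ is any member of the set $\proj(Dx_n)$ of points of $S$ nearest to
$Dx_n$, and the next iterate $x_{n+1}$ minimizes the surrogate. This is a
majorization-minimization (MM) algorithm. In general, an MM algorithm for an
objective $h$ takes $x_{n+1}$ to minimize a function $g(\cdot\mid x_n)\ge h$
with $g(x_n\mid x_n)=h(x_n)$, so the values $h(x_n)$ never increase.

Convergence of the iterates themselves is harder. \citet{landeros} establish it
in their Proposition 4.3, which they deduce from a result on general MM
algorithms, their Proposition 4.2. The latter comes from \citet{keys} and belongs
to a line of work that includes \citet{absil} and \citet{attouch}. The shortest
proof of it known to us is given by \citet[Proposition 2.12]{lange}. That proof
applies the nonsmooth {\L}ojasiewicz inequality of \citet{bdl} to $-h$, makes the
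inequality uniform over the cluster points by a covering argument, and then
telescopes a concave power of the objective gap. Most of the difficulty lies in
the cited inequality. Even the concise derivation by \citet[Section 4]{lewis}
requires the selection of a smooth curve, the construction of a concave
desingularizing function, and a stratification into smooth manifolds.

\subsection{Proposed Framework}

Let $h$ be continuous on a nonempty compact set $K\subset\R^p$, and let $L>0$.
For $x\in K$ and $t\in h(K)$ define
\begin{align}
H(x) &= \max_{y\in K}\Big[h(y)-\frac{L}{2}\|y-x\|^2\Big], \label{envelope}\\
\gamma(t) &= \text{the lexicographically least minimizer of $H$ on }
\{x\in K: h(x)=t\}. \label{curve}
\end{align}
The function $H$ is continuous, being a maximum of functions with a common
Lipschitz constant on $K$. The minimizers in \eqref{curve} therefore form a
nonempty compact set, and minimizing the coordinates one after another singles
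out $\gamma(t)$. The map $\gamma$ may have jumps. Our plan is to compare the
iterates $x_n$ with the points $\gamma(h(x_n))$.

Both ingredients have a history. The function $H$ is the upper version of the
envelope of \citet{moreau}; see \citet{lasry}. Choosing on each level set a point
where the gradient is smallest, or nearly so, produces a \emph{talweg}. Talwegs
underlie the proof of the gradient inequality by \citet{kurdyka}, the length
bounds for gradient flows of \citet{dacunto}, and the characterizations of
\citet{bdlm}. We borrow the idea of comparison with a talweg from these papers.
What appears to be new is the use of $H$ in place of the gradient norm. With this
choice the comparison holds for finite steps, and neither $h$ nor $\gamma$ is
ever differentiated.

\subsection{Contributions}

\begin{description}
\item[(a)] Proposition \ref{comparison} bounds each step of the iteration by a
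constant times the matching chord of $\gamma$. It replaces both the
{\L}ojasiewicz inequality and the convergence argument built on it.
\item[(b)] Proposition \ref{mm} recovers the general MM theorem, Proposition 4.2
of \citet{landeros}.
\item[(c)] Proposition \ref{main} recovers their main theorem, Proposition 4.3,
for subanalytic as well as semialgebraic data and for every $\rho>0$ at which the
iterates are bounded. Its whole proof is Sections \ref{pf:comparison} and
\ref{pf:main}.
\item[(d)] The original statement leaves room for more than one reading of
stationarity and of coercivity. Two examples in Section \ref{sec:examples} show
that the readings stronger than ours are false.
\end{description}

\section{Convergence Analysis}

We first fix the geometric background. Call a set \emph{definable} if it is
globally subanalytic, and call a function definable if its graph is. A reader
concerned only with semialgebraic data may read both ``subanalytic'' and
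``definable'' as ``semialgebraic'' throughout. We use the following standard
facts \citep{dries,driesmiller}.
\begin{description}
\item[(T1)] Definable sets include the semialgebraic sets and the intersections
of subanalytic sets with closed balls. They are stable under finite unions,
complements, Cartesian products, and coordinate projections. Hence any set
described in terms of definable sets by finitely many logical connectives and
quantifiers over real variables is definable.
\item[(T2)] The domain of a definable real function of one real variable splits
into finitely many points and open intervals, on each of which the function is
monotone, possibly constant.
\end{description}
In the semialgebraic case (T1) is the Tarski--Seidenberg theorem, and in the
subanalytic case it rests on Gabrielov's complement theorem. It implies that a
continuous subanalytic function on $\R^p$ is definable on every closed ball,
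since its graph over the ball is bounded. Fact (T2) is the monotonicity theorem.
Appendix \ref{app} shows how to do without it for semialgebraic data.

Our first result involves no derivatives. All proofs appear in Section
\ref{sec:proofs}.

\begin{proposition}\label{comparison}
Let $h$ be continuous on a compact set $K$, and let $L,\mu>0$. Suppose the points
$x_n\in K$ satisfy
\begin{equation}\label{key}
h(y)-\frac{L}{2}\|y-x_{n+1}\|^2\le h(x_n)-\frac{\mu}{2}\|x_n-x_{n+1}\|^2
\quad\text{for all $y\in K$ and $n\ge0$.}
\end{equation}
Then the points $y_n=\gamma(h(x_n))$ satisfy
\begin{equation}\label{chord}
\|x_{n+1}-x_n\|\le\sqrt{L/\mu}\;\|y_{n+1}-y_n\| .
\end{equation}
If $h$ is also definable on $K$, then $\sum_n\|x_{n+1}-x_n\|\le V\sqrt{L/\mu}$
for a finite constant $V$ depending only on $h$, $K$, and $L$. In particular,
$x_n$ converges.
\end{proposition}

Condition \eqref{key} arises whenever a surrogate lies between two paraboloids
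with a common vertex at its minimum. To state the consequence for MM algorithms,
we call $x$ a \emph{stationary point} of $h$ if
\begin{equation}\label{critical}
h(y)\le h(x)+o(\|y-x\|)\quad\text{as } y\to x .
\end{equation}
In terms of the Fr\'echet subdifferential this reads $0\in\partial^F(-h)(x)$,
which is the notion used in the earlier proofs \citep{keys,lange}. It reduces to
$\nabla h(x)=0$ where $h$ is differentiable.

\begin{proposition}\label{mm}
Let $x_n$ be MM iterates for a continuous subanalytic objective $h$ on $\R^p$.
Suppose $\sup_n\|x_n\|<R<\infty$, and put
$K=\{x:\|x\|\le R,\ h(x)\le h(x_0)\}$. Assume there are $L,\mu>0$ such that every
surrogate $g(\cdot\mid x_n)$ is continuous and $\mu$-strongly convex and has an
$L$-Lipschitz gradient on $K$. Then $\sum_n\|x_{n+1}-x_n\|<\infty$, and $x_n$
converges to a stationary point of $h$.
\end{proposition}

When $h$ is coercive, we can take $R$ so large that $K$ is the entire sublevel
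set. This gives Proposition 4.2 of \citet{landeros}. Note that $K$ need not be
convex.

For the proximal distance algorithm we adopt the curvature condition from their
Proposition 3.2. It asks for a positive semidefinite matrix $A$, with $u^tAu>0$
whenever $Du=0$ and $u\ne0$, such that
\begin{equation}\label{curvature}
f(x)\ge f(x_n)+\nabla f(x_n)^t(x-x_n)+\frac12(x-x_n)^tA(x-x_n)
\quad\text{for all $x$ and $n$.}
\end{equation}
We can now state the main theorem.

\begin{proposition}\label{main}
Suppose the closed set $S$ and the loss $f$ are subanalytic, for instance
semialgebraic, and $f$ is differentiable with a locally Lipschitz gradient. Fix
$\rho>0$ and assume the curvature condition \eqref{curvature}. If $h_\rho$ is
coercive, or more generally if the proximal distance iterates are bounded, then
$\sum_n\|x_{n+1}-x_n\|<\infty$, however the projections $z_n$ are chosen. The
iterates converge to a stationary point $x_\infty$ of $h_\rho$, and
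\begin{equation}\label{stationary}
\nabla f(x_\infty)+\rho D^t(Dx_\infty-z)=0
\quad\text{for some } z\in\proj(Dx_\infty).
\end{equation}
\end{proposition}

The ``coercive assumption'' in Proposition 4.3 of \citet{landeros} does two jobs.
It supplies the curvature condition, and through their Proposition 3.1 it
supplies the coercivity of $h_\rho$ that their Proposition 4.2 requires. We have
kept the first and weakened the second to boundedness, a property of every
convergent sequence. So that nothing depends on their auxiliary results, we also
reprove their coercivity criterion.

\begin{proposition}\label{coercive}
Suppose $f:\R^p\to\R$ and the closed set $S$ are convex, and $f$ has a unique
minimizer on $\{x:Dx\in S\}$. Then $h_\rho$ is coercive for all large $\rho$.
\end{proposition}

\section{Examples}\label{sec:examples}

The two examples below mark the limits of Proposition \ref{main} and play no part
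in its proof. In both, $x=(a,b)\in\R^2$, $D=I$, the data are semialgebraic, and
$f$ is convex with a unique minimizer on $S$.

\subsection{Ties at the Limit}

\citet[Section 4]{landeros} display the subdifferential of $h_\rho$ as the set of
vectors $\nabla f(x)+\rho D^t(Dx-z)$ with $z\in\proj(Dx)$. Equation
\eqref{stationary} says exactly that this set contains $0$. Their accompanying
text asks instead that the equation hold for \emph{all} $z\in\proj(Dx)$. The two
conditions agree when the projection is unique. In general the second can fail at
the limit, no matter how large $\rho$ is.

Let $S$ be the union of the coordinate axes, and take the strongly convex loss
$f(a,b)=\frac12(a-b)^2+\frac12(b-1)^2$. Put $c=1/(1+\rho)$. If $a_n>|b_n|$, then
$z_n=(a_n,0)$, and setting the gradient of the surrogate to zero gives
\[
a_{n+1}-c=\frac{\rho^2+2\rho}{\rho^2+3\rho+1}\,(a_n-c),
\qquad
b_{n+1}-c=\frac{a_{n+1}-c}{2+\rho}.
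\]
Starting from $(1,0)$, we have $a_n>b_n>c$ for all $n\ge1$. Thus no iterate
encounters a tie, and $x_n\to(c,c)$. At the limit the left side of
\eqref{stationary} vanishes for the projection $z=(c,0)$ but equals
$(\rho c,-\rho c)$ for the projection $z=(0,c)$. In particular, $h_\rho$
decreases to first order in the direction $(-1,1)$, so
$0\notin\partial^Fh_\rho(c,c)$.

\subsection{Escape to Infinity}

When $S$ is not convex, coercive surrogates do not guarantee bounded iterates.
Let $f(a,b)=b$ and $S=C\cup\{(0,-1)\}$, where $C=\{(a,b):a>0,\ ab=1\}$. The
curvature condition holds with $A=0$, and $x_{n+1}=z_n-(0,1/\rho)$. Take $\rho>2$
and $x_0\in C$. By induction, every iterate lies within $1/\rho<\frac12$ of $C$
and at distance at least $1-1/\rho>\frac12$ from $(0,-1)$, so its projections lie
in $C$. If the iterates were bounded, their limit would have the same property,
and \eqref{stationary} would make $(0,1/\rho)$ normal to $C$ at some point. But
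$C$ has no horizontal tangent. Hence the iterates are unbounded.

\section{Discussion}

The proofs of the nonsmooth {\L}ojasiewicz inequality cited above already use
(T1) and (T2), so our argument draws on only part of what the earlier route
needs. Stratification, smooth curve selection, desingularizing functions,
subdifferential calculus, and the analysis of the cluster set all drop out. The
remaining work divides in two. Inequality \eqref{chord} holds for every
continuous objective. Geometry enters only to show that one bounded map of a
single variable has finite variation. For this reason Proposition
\ref{comparison} holds, with the same proof, in any o-minimal expansion of the
real field.

The length bound in Proposition \ref{comparison} is uniform over all sequences in
$K$ that satisfy \eqref{key}. For gradient descent, \citet{josz} obtains uniform
length bounds from the Kurdyka--{\L}ojasiewicz inequality. Envelopes of a
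different kind, namely the minimum values of the surrogates, appear in the MM
analyses of \citet{pauwels} and \citet{lewis}, again in combination with that
inequality.

The {\L}ojasiewicz approach keeps two advantages. Its exponent yields rates of
convergence, which we do not address, and it applies to many algorithms with
nonsmooth surrogates, for which \eqref{key} may fail. Neither feature is needed
for the theorems considered here.

\section{Proofs}\label{sec:proofs}

\subsection{Proposition \ref{comparison}}\label{pf:comparison}

\begin{proof}
By construction, $h(y_n)=h(x_n)$ and $H(y_n)\le H(x_n)$ for every $n$. Therefore
\[
h(x_n)-\frac{L}{2}\|y_n-y_{n+1}\|^2
\;\le\; H(y_{n+1})
\;\le\; H(x_{n+1})
\;\le\; h(x_n)-\frac{\mu}{2}\|x_n-x_{n+1}\|^2 .
\]
The first inequality takes $y=y_n$ in \eqref{envelope}, and the last is
\eqref{key}. Cancelling $h(x_n)$ gives \eqref{chord}.

Now let $h$ be definable. By (T1), so is $H$. So is $\gamma$, because
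$x=\gamma(t)$ means that $x\in K$, $h(x)=t$, and $(H(x),x)$ is lexicographically
at most $(H(x'),x')$ for every $x'\in K$ with $h(x')=t$. By (T2), the set $h(K)$
splits into finitely many points and intervals, say $N$ pieces, on each of which
all $p$ coordinates of $\gamma$ are monotone.

Taking $y=x_{n+1}$ in \eqref{key} shows that $h(x_n)$ is nonincreasing, so it
changes pieces fewer than $N$ times. Each change contributes at most $\diam K$ to
$\sum_n\|y_{n+1}-y_n\|$. The steps within one piece telescope in each coordinate
and together contribute at most $p\diam K$. In view of \eqref{chord}, the length
bound holds with $V=N(p+1)\diam K$.
\end{proof}

\subsection{Proposition \ref{mm}}

\begin{proof}
The set $K$ is compact and contains the iterates, and $h$ is definable on $K$ by
(T1). Write $g_n=g(\cdot\mid x_n)$ and $m_n=g_n(x_{n+1})$. Strong convexity gives
$m_n\le h(x_n)-\frac{\mu}{2}\|x_n-x_{n+1}\|^2$. Thus \eqref{key} follows once we
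show that
\[
h(y)\le m_n+\frac{L}{2}\|y-x_{n+1}\|^2\quad\text{for all } y\in K.
\]
We may assume $h(y)>m_n$. Since $g_n(y)\ge h(y)$, there is a first point $w$ on
the segment from $x_{n+1}$ to $y$ with $g_n(w)=h(y)$. Between $x_{n+1}$ and $w$
we have $h\le g_n\le h(y)\le h(x_0)$, so this part of the segment lies in $K$.
Integrating the Lipschitz bound along it, with $\nabla g_n(x_{n+1})=0$, yields
\[
h(y)=g_n(w)\le m_n+\frac{L}{2}\|w-x_{n+1}\|^2
\le m_n+\frac{L}{2}\|y-x_{n+1}\|^2 .
\]

Proposition \ref{comparison} now gives finite length and a limit $x_\infty$.
Passing to the limit in \eqref{key} shows that
$h(y)\le h(x_\infty)+\frac{L}{2}\|y-x_\infty\|^2$ on $K$. If
$h(x_\infty)<h(x_0)$, then $K$ is a neighborhood of $x_\infty$, and
\eqref{critical} follows. Otherwise $h(x_n)$ is constant, and \eqref{key} with
$y=x_{n+1}$ forces $x_n=x_0$ for all $n$. In that case \eqref{critical} follows
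from $h\le g_0$, $h(x_0)=g_0(x_0)$, and $\nabla g_0(x_0)=0$.
\end{proof}

\subsection{Proposition \ref{main}}\label{pf:main}

\begin{proof}
Coercivity implies bounded iterates because $h_\rho(x_n)\le h_\rho(x_0)$. Let $K$
be a closed ball containing the iterates. For fixed $s\in S$, every
$z\in\proj(Dx)$ satisfies $\|z\|\le\|Dx\|+\|Dx-s\|$. Hence one closed ball $B$
contains $\proj(Dx)$ for all $x\in K$. On $K$ we then have
$\dist(Dx,S)=\dist(Dx,S\cap B)$, so the continuous function $h_\rho$ is definable
on $K$ by (T1).

Let $\ell>0$ be a Lipschitz constant for $\nabla f$ on $K$, and put
$L=\ell+\rho\|D\|^2$. Let $\mu$ be the least eigenvalue of $A+\rho D^tD$. It is
positive because the nonnegative forms $u^tAu$ and $\|Du\|^2$ vanish together
only at $u=0$. Expand the surrogate around $x_{n+1}$, where its gradient is zero.
The penalty term is exactly quadratic, so condition \eqref{curvature} at
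$x_{n+1}$ and the Lipschitz bound give
\[
\frac{\mu}{2}\|y-x_{n+1}\|^2
\le g_\rho(y\mid x_n)-g_\rho(x_{n+1}\mid x_n)
\le\frac{L}{2}\|y-x_{n+1}\|^2\quad\text{for all } y\in K.
\]
Combine the upper bound with $h_\rho(y)\le g_\rho(y\mid x_n)$, and the lower
bound at $x_n$ with $h_\rho(x_n)=g_\rho(x_n\mid x_n)$. The result is
\[
h_\rho(y)-\frac{L}{2}\|y-x_{n+1}\|^2
\le g_\rho(x_{n+1}\mid x_n)
\le h_\rho(x_n)-\frac{\mu}{2}\|x_n-x_{n+1}\|^2 ,
\]
which is \eqref{key}. Proposition \ref{comparison} gives finite length and a
limit $x_\infty$.

The points $z_n$ have a cluster point $z$ in the compact set $S\cap B$. Taking
limits along a subsequence in
\[
\|Dx_n-z_n\|=\dist(Dx_n,S)
\quad\text{and}\quad
\nabla f(x_{n+1})+\rho D^t(Dx_{n+1}-z_n)=0
\]
proves \eqref{stationary}. Finally, $f(x)+\frac{\rho}{2}\|Dx-z\|^2$ lies above
$h_\rho(x)$, equals it at $x_\infty$, and has zero gradient there. This proves
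\eqref{critical}.
\end{proof}

\subsection{Proposition \ref{coercive}}

\begin{proof}
We condense the argument of \citet{landeros}. Let $x_*$ be the constrained
minimizer and $\Sigma$ the unit sphere around it. The relatively open sets
$\{x\in\Sigma:h_\rho(x)>f(x_*)\}$ increase with $\rho$. They cover $\Sigma$,
since each $x\in\Sigma$ has $f(x)>f(x_*)$ or $\dist(Dx,S)>0$. By compactness
there are $\rho_0,\delta>0$ with $h_{\rho_0}\ge f(x_*)+\delta$ on $\Sigma$.
Because $h_{\rho_0}$ is convex and $h_{\rho_0}(x_*)=f(x_*)$, we get
$h_\rho(x)\ge h_{\rho_0}(x)\ge f(x_*)+\delta\|x-x_*\|$ whenever $\rho\ge\rho_0$
and $\|x-x_*\|\ge1$.
\end{proof}

\appendix

\section{Additional Details for the Semialgebraic Case}\label{app}

Fact (T2) served only to bound $\sum_n\|\gamma(t_{n+1})-\gamma(t_n)\|$ for a
monotone sequence $t_n$. For semialgebraic $\gamma$, the classical device of
counting level crossings, as in Banach's indicatrix formula, gives such a bound
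directly.

Let $\varphi$ be a coordinate of $\gamma$, with values in $[-R,R]$. By the
Tarski--Seidenberg theorem, membership in
$E=\{(t,u):t\in h(K),\ u<\varphi(t)\}$ is decided by the signs of finitely many
nonzero polynomials. Let $d$ be the sum of their degrees. For fixed $u$, those
that do not vanish identically in $t$ have at most $d$ real roots in all. These
roots cut the $t$ axis into at most $2d+1$ points and open intervals, on each of
which the indicator $1_E(t,u)$ is constant. The sequence $1_E(t_n,u)$ therefore
changes value at most $2d$ times, and
\[
\sum_n|\varphi(t_{n+1})-\varphi(t_n)|
=\int_{-R}^{R}\sum_n\big|1_E(t_{n+1},u)-1_E(t_n,u)\big|\,du\le 4dR .
\]
Summing over the coordinates gives the required bound.

\begin{thebibliography}{99}

\bibitem[Absil et~al.(2005)]{absil}
P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent
methods for analytic cost functions. \emph{SIAM Journal on Optimization},
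16:531--547, 2005.

\bibitem[Attouch et~al.(2010)]{attouch}
H. Attouch, J. Bolte, P. Redont, and A. Soubeyran. Proximal alternating
minimization and projection methods for nonconvex problems: An approach based on
the Kurdyka--{\L}ojasiewicz inequality. \emph{Mathematics of Operations
Research}, 35:438--457, 2010.

\bibitem[Bolte et~al.(2007)]{bdl}
J. Bolte, A. Daniilidis, and A. Lewis. The {\L}ojasiewicz inequality for
nonsmooth subanalytic functions with applications to subgradient dynamical
systems. \emph{SIAM Journal on Optimization}, 17:1205--1223, 2007.

\bibitem[Bolte et~al.(2010)]{bdlm}
J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of
{\L}ojasiewicz inequalities: Subgradient flows, talweg, convexity.
\emph{Transactions of the American Mathematical Society}, 362:3319--3363, 2010.

\bibitem[Bolte and Pauwels(2016)]{pauwels}
J. Bolte and E. Pauwels. Majorization-minimization procedures and convergence of
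SQP methods for semi-algebraic and tame programs. \emph{Mathematics of Operations
Research}, 41:442--465, 2016.

\bibitem[D'Acunto and Kurdyka(2021)]{dacunto}
D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories.
\emph{Annales Polonici Mathematici}, 127, 2021.

\bibitem[Josz(2023)]{josz}
C. Josz. Global convergence of the gradient method for functions definable in
o-minimal structures. arXiv:2303.03534, 2023.

\bibitem[Keys et~al.(2019)]{keys}
K. L. Keys, H. Zhou, and K. Lange. Proximal distance algorithms: Theory and
practice. \emph{Journal of Machine Learning Research}, 20, 2019.
arXiv:1604.05694.

\bibitem[Kurdyka(1998)]{kurdyka}
K. Kurdyka. On gradients of functions definable in o-minimal structures.
\emph{Annales de l'Institut Fourier}, 48:769--783, 1998.

\bibitem[Landeros et~al.(2022)]{landeros}
A. Landeros, O. H. Madrid Padilla, H. Zhou, and K. Lange. Extensions to the
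proximal distance method of constrained optimization. \emph{Journal of Machine
Learning Research}, 23, 2022. Propositions are numbered as in arXiv:2009.00801.

\bibitem[Lange et~al.(2021)]{lange}
K. Lange, J.-H. Won, A. Landeros, and H. Zhou. Nonconvex optimization via MM
algorithms: Convergence theory. arXiv:2106.02805, 2021.

\bibitem[Lasry and Lions(1986)]{lasry}
J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces.
\emph{Israel Journal of Mathematics}, 55:257--266, 1986.

\bibitem[Lewis and Tian(2023)]{lewis}
A. S. Lewis and T. Tian. The complexity of first-order optimization methods from
a metric perspective. arXiv:2305.03208, 2023.

\bibitem[Moreau(1965)]{moreau}
J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin
de la Soci\'et\'e Math\'ematique de France}, 93:273--299, 1965.

\bibitem[van~den Dries(1998)]{dries}
L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge
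University Press, 1998.

\bibitem[van~den Dries and Miller(1996)]{driesmiller}
L. van den Dries and C. Miller. Geometric categories and o-minimal structures.
\emph{Duke Mathematical Journal}, 84:497--540, 1996.

\end{thebibliography}
\end{document}
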